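# WITNESS: Task-free Predicate Invention with an Optimal Number of Experiments for Deterministic Skills with Small Effect Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot that invents its own predicates must decide when to ask for one and when to stop. We determine how many experiments it needs to learn a model that is correct on every plan, with no tasks, demonstrations or initial vocabulary. We assume deterministic skills, resets, and first-order preconditions and updates of size at most $k$. Each predicate must evolve within a closed set of at most $t$ predicates. Shown an image, a foundation model returns up to $L$ classifiers. These include error-free classifiers for the true predicates present in the image, and the rest are adversarial.

For $m$ skills and fixed $k,t$, our algorithm learns an exact model of a scene from $O(m(mL)^{kt})$ experiments, whatever the number of objects. This is optimal for $k\ge2$ and $2kt+2\le L\le2^{m/(8kt)}$. A second stage yields one model that is exact on most unseen scenes from the training distribution.

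We also characterize when it suffices to invent only after a contradiction. Suppose skills act on hidden variables through a fixed finite monoid, and preconditions may read a fixed number, at least three, of variables. Then polynomially many experiments suffice if and only if the monoid is a $p$-group. Ordinary STRIPS effects already force exponentially many.

## 1 Introduction

A robot with a library of skills can solve long tasks only if it can predict which skill sequences will work. Symbolic models make these predictions through predicates, and someone has to supply the predicates. Foundation models (FMs) can now propose them from images. A robot might therefore build its planning model entirely by itself.

Earlier work approaches this goal from two sides. Provably efficient exploration methods learn accurate models from few experiments, but they are given the state variables (Strehl et al., 2007; Li et al., 2008; Walsh & Littman, 2008). Generative predicate invention obtains the variables from an FM (Liang et al., 2025; Athalye et al., 2026). With SkillWrapper, Yang et al. (2025) also remove the need for tasks: the robot asks for a predicate when a success and a failure of one skill look alike. Their analysis assumes that all such contrasts have been resolved. It bounds one-step error on the exploration distribution, with a sample bound exponential in the number of objects. It leaves open whether the robot can reach a model that is correct on *all* plans, and whether contrasts are the right occasion to invent.

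There are two obstacles. First, a missing predicate may almost never cause a contrast. Suppose a robot adds one ingredient from each of $n$ pairs to a pot. One ingredient per pair is spoiled, and `Serve` succeeds only for a finished, unspoiled dish. The model in which `Serve` always fails survives all but one of the $2^n$ recipes. Second, asking more often can prevent termination. Useless proposals create new situations to explore, and the resulting images bring more useless proposals.

Our algorithm, WITNESS, avoids both obstacles. For each skill and each short formula over a small set of predicates, it shows the FM just one transition. These transitions are boundedly many, however much data is collected. They nevertheless expose every true predicate that appears anywhere in the data.

Under the assumptions in the abstract, which Section 2 makes precise, we contribute:

1. an algorithm that learns an exact model from $O(m(mL)^{kt})$ experiments and detects when it is done (Theorem 1), with an extension to unseen scenes drawn from a fixed distribution (Theorem 2);
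2. a matching lower bound for $k\ge2$ and the stated range of $L$ (Theorem 3);
3. a classification of the finite monoids of hidden effects for which contradiction-driven invention is efficient (Theorem 4).

The bounds count experiments, not their lengths or the cost of planning them.

## 2 Formal Framework

Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $k$ and $t$, and in Theorem 4 on the monoid.

**Environment.** A *scene* consists of a finite nonempty set of objects and an initial state. States are images. There are $m$ skills, each with at most $k$ object parameters. Attempting a skill instance $\omega(\mathbf o)$ in a state either fails or yields a successor, deterministically, and the robot observes which. A sequence is *executable* if all its steps succeed from the initial state.

An *experiment* resets a scene and attempts a sequence up to its first failure. All states visited are recorded, and initial states always count as recorded.

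**Predicates and formulas.** A *predicate* of arity $a\le k$ is a named classifier that maps each state $s$ to a set $P(s)$ of $a$-tuples of objects. It is *present* in $s$ if $P(s)\neq\emptyset$. A nullary predicate is present when it is true. The predicate $\bot_a$ has arity $a$ and is never present.

A *$k$-formula over $A$* is a first-order formula with equality, in negation normal form, with at most $k$ atoms and at most $k$ quantifiers. Its predicates come from $A\cup\{\bot_0,\dots,\bot_k\}$. With at most $2k$ given free variables, there are $O((|A|+1)^k)$ such formulas up to renaming bound variables.

**True model.** There is an unknown finite set $\mathcal P^*$ of *true* predicates. There are also $k$-formulas $\mathrm{Pre}_\omega$ and $\mathrm{Upd}_{\omega,P}$ over $\mathcal P^*$ such that, in every reachable state $s$:

- $\omega(\mathbf o)$ succeeds if and only if $s\models\mathrm{Pre}_\omega(\mathbf o)$;
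- its successor $s'$ satisfies $P(s')=\{\mathbf y:s\models\mathrm{Upd}_{\omega,P}(\mathbf o,\mathbf y)\}$ for each $P\in\mathcal P^*$.

This allows conditional and quantified effects, and several operators per skill.

The *cone* of $P$ is the smallest set that contains $P$ and all true predicates mentioned in the update formulas of its members. We assume that every cone has at most $t$ members. Preconditions play no part in cones, so STRIPS domains have $t=1$ however long their plans are. If `Pick(x)` clears whatever `x` was on, the cone of `clear` is {`clear`, `on`}. The learner knows $k$ and $t$.

**Foundation model.** On a recorded state $s$, the FM returns a list $\mathrm{FM}(s)$ of at most $L$ predicates that includes every true predicate present in $s$. The other entries are arbitrary classifiers, which an adversary may choose adaptively. Any listed predicate can be evaluated on any state the robot sees. Section 3.4 obtains such lists from an FM that is only occasionally right.

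**Problem statement.** A symbolic model is run by evaluating its predicates on the initial image and then applying its formulas. It is *exact* in a scene if the sequences it declares executable are precisely the executable ones. When goal tests are included as skills without effects, an exact model is sound and complete for planning. We seek an exact model from as few experiments as possible. Our lower bounds allow any predictor of executability as output.

## 3 Method

WITNESS alternates predicate invention, operator learning and data collection. Appendix A gives the loop. The input is a finite family of scenes and a *seed list* of at most $L$ predicates, which must contain every true predicate present in one of the initial states. For a single scene with initial state $s_0$, the seed list is just $\mathrm{FM}(s_0)$.

### 3.1 Predicate Invention

The robot maintains a family $\mathcal K$ of *candidates*, initially $\{\emptyset\}$. A candidate is a set of at most $t$ predicates and serves as a guess at part of a cone.

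A formula $\varphi(\mathbf x,\mathbf y)$, with $|\mathbf y|\le k$, *fires* on a successful transition $\langle s,\omega(\mathbf o),s'\rangle$ if $s\models\exists\mathbf y\,\varphi(\mathbf o,\mathbf y)$. The robot applies the following steps to every $A\in\mathcal K$ with $|A|<t$, until nothing changes.

1. Add $A\cup\{P\}$ to $\mathcal K$ for each $P$ in the seed list.
2. Take a skill $\omega$ and a $k$-formula $\varphi$ over $A$ that fires on a recorded transition of $\omega$. If $(A,\omega,\varphi)$ has no *witness* yet, choose one such transition $\langle s,\omega(\mathbf o),s'\rangle$ as its witness. Add $A\cup\{P\}$ for each $P\in\mathrm{FM}(s)\cup\mathrm{FM}(s')$.

Invention thus requires no failure. Each proposal extends only the candidate that prompted it, which limits how far useless proposals can multiply.

### 3.2 Operator Learning

A *rule* $(A,\omega,P,\varphi)$ consists of a candidate $A$, a skill $\omega$, a target $P\in A\cup\{\bot_0,\dots,\bot_k\}$, and a $k$-formula $\varphi$ over $A$. It is *consistent* if
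$$P(s')=\{\mathbf y:s\models\varphi(\mathbf o,\mathbf y)\}$$
on every recorded successful transition $\langle s,\omega(\mathbf o),s'\rangle$.

A candidate $A$ is *live* if it has a consistent rule for every skill and every $P\in A$. Consistent rules of live candidates are *active*. Let $\Lambda$ be the union of the live candidates.

A *guard* for $\omega$ is a $k$-formula over $\Lambda$. It is consistent if it agrees with every recorded success and failure of $\omega$. The learned model uses the vocabulary $\Lambda$, one consistent guard per skill, and one active rule for each skill and each $P\in\Lambda$.

The targets $\bot_a$ stand for predicates that have not been named. A consistent rule for $\bot_a$ is a condition that has never fired, and so describes a way in which an unknown predicate might still become present.

### 3.3 Active Data Collection

An *abstract state* assigns a relation to each predicate of $\Lambda$. A skill instance is *settled* in an abstract state if:

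- all consistent guards for the skill give the same answer; and
- when that answer is success, all active rules for the skill with the same target give the same relation.

A settled success determines the next abstract state. For the target $\bot_a$ the common relation must be empty, because $(\emptyset,\omega,\bot_a,\bot_a(\mathbf y))$ is always active.

A *probe* is a sequence whose simulation, from the abstraction of an initial image, consists of settled successes followed by one unsettled step. The robot executes probes until none exists. Finding a probe is a reachability problem in a finite abstract state space.

### 3.4 Theoretical Analysis

We first show that the witnesses are few and that they miss nothing. Full proofs are in Appendix B.

**Lemma 1.** *At all times $|\mathcal K|=O((mL)^t)$, and the number of FM calls is $O(m(mL)^{t-1})$.*

**Lemma 2.** *After each invention phase, every cone $C$ contains a candidate $A$ such that no predicate of $C\setminus A$ is present in any recorded state.*

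*Proof sketch.* Take a maximal candidate inside $C$, and the first transition of an experiment at which another member of $C$ appears. That member's update formula, restricted to the candidate, fires there. Its witness may be a different transition, but one of the witness's two images must also contain a missing member of $C$. ∎

**Theorem 1 (Exact learning).** *In the setting of Section 2, given a finite family of scenes and a seed list, WITNESS halts after $O(m(mL)^{kt})$ experiments. Its model is exact in all these scenes. Along every executable sequence it predicts every true predicate correctly, where those outside $\Lambda$ are read as empty.*

*Proof sketch.* Each probe refutes a guard or a rule, and Lemma 1 bounds their number. By Lemma 2, restricted versions of the true formulas are always among the survivors. When no probe remains, all survivors agree with them. ∎

The model is therefore sound and complete for every goal stated in true predicates. It may mispredict useless predicates that remain in $\Lambda$, but those errors affect no such plan.

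Probes can be long. If only plans of length at most $H$ matter, restrict probes to that length. The same proof then gives exactness up to length $H$ from $O(Hm(mL)^{kt})$ skill executions.

**Theorem 2 (Unseen scenes).** *In the setting of Section 2, let scenes be drawn independently from an arbitrary distribution, and let $\epsilon,\delta\in(0,1)$. There is a learner that runs WITNESS on*
$$O\!\left(\frac{m^2}{\epsilon}\log\frac{2mL}{\epsilon\delta}\right)$$
*scenes and returns a single model. With probability at least $1-\delta$, this model is exact on a set of scenes of probability at least $1-\epsilon$.*

*Proof sketch.* One batch of scenes names the predicates that matter often. A second batch, in which Theorem 1 reveals all executable sequences, selects a model over those predicates. ∎

In a new scene this model needs only the initial image. The selection step uses exhaustive search.

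**Occasionally correct FMs.** Let $n=|\mathcal P^*|$, and suppose each call returns one predicate. Assume that, whatever happened earlier, with probability at least $\gamma$ it is a true predicate present in the image and not yet returned for it, if one exists. When $\gamma L\ge2n$, a Chernoff bound shows that $L$ calls form a valid list except with probability $e^{-\gamma L/8}$. Only $O((mL)^t)$ images are shown. Hence some $L=O(\gamma^{-1}(n+\log(m/(\gamma\delta))))$ makes the conclusion of Theorem 1 hold in a single scene with probability $1-\delta$.

## 4 Limits of Predicate Invention

### 4.1 The Cost of Useless Proposals

**Theorem 3 (Optimality).** *Fix $k\ge2$ and $t\ge1$. Let $m$ be large and $2kt+2\le L\le2^{m/(8kt)}$. A randomized learner that is exact with probability at least $1/2$ on every one-scene instance of Section 2 needs $\Omega(m(mL)^{kt})$ experiments in the worst case. This holds even with unlimited computation and FM calls.*

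*Proof sketch.* Half of the skills are tests, each guarded by $k$ combination locks of $t$ stages. Every stage has $\Omega(mL)$ settings. The FM describes each partial attempt as though it might be the right one. ∎

### 4.2 Invention Driven by Contradictions

We now ask which hidden effects can be found by waiting for a contradiction. Fix a finite set $V$ and a monoid $M$ of maps $V\to V$, containing the identity. An *$M$-domain* has one scene, $m$ parameterless skills, and two kinds of state variable.

- A *flag* is Boolean. When a given skill succeeds from a reachable state, it always leaves the flag unchanged, always changes it from 0 to 1, or always changes it from 1 to 0.
- A *register* takes values in $V$. Each skill, when it succeeds, applies to the register a fixed element of $M$, which may depend on both the skill and the register.

The success of each skill is a function of at most $k$ variables.

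A *contradiction-driven* learner is given classifiers for all flags. It cannot consult the FM while some such domain with those flags and no registers explains its data. After that, it may be told everything.

**Theorem 4 (Dichotomy).** *Fix $M$ and $k\ge3$.*

*(a) If $M$ is a $p$-group for some prime $p$, including the trivial group, then every $M$-domain can be learned exactly from at most $m(m+1)^{k|V|}$ experiments. The learner uses only successes and failures, and outputs a finite-state model.*

*(b) If $M$ is any other group, a contradiction-driven learner needs $\exp(\Omega((\log m/\log\log m)^2))$ experiments in the worst case to be exact with probability $1/2$.*

*(c) If $M$ is not a group, such a learner needs $2^{\Omega(m)}$ experiments.*

*Proof sketch.* For a $p$-group, success is a low-degree polynomial in counts of short skill subsequences modulo $p$. With two primes, two counters can jointly recognize one secret among superpolynomially many. With a non-invertible map, one register can remember that a wrong choice was made. ∎

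Every $M$-domain also fits Section 2, with formula and cone sizes depending only on $k$ and $|V|$: use one predicate for each register value. So WITNESS is polynomial for *every* $M$ when $L$ is polynomial in $m$. The monoid {identity, make false} gives ordinary STRIPS effects. On the instances in (c) for this monoid, WITNESS needs only $O(m^3L^2)$ experiments.

**Consequences for SkillWrapper.** Both of its invention conditions need a success and a failure of the same skill. In the instances for (b) and (c), every such contrast can be answered truthfully with a flag until one particular skill first succeeds. The lower bounds therefore apply to SkillWrapper with an FM that never gives a false answer, provided its proposed skill sequences carry no outside knowledge of the secret.

The gap can also grow with the number of objects. The kitchen of Section 1 has $m=k=t=2$, so WITNESS needs $O(L^4)$ experiments for every $n$. A learner that is told nothing about spoilage until `Serve` succeeds needs $\Omega(2^n)$ (Appendix B.3).

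## 5 Related Work

Konidaris et al. (2018) identify the symbols that planning with skills requires. Later systems select predicates from a grammar or from FM proposals (Silver et al., 2023; Liang et al., 2025; Athalye et al., 2026). The task-free problem studied here comes from Yang et al. (2025). Gösgens et al. (2025) recover hidden predicates of well-formed STRIPS domains from sufficiently complete action traces, and our flags follow their notion of well-formedness.

The closest guarantees with an unknown vocabulary rely on a teacher. Innes and Lascarides (2019) prove asymptotic convergence with an infallible expert who names variables and recommends actions. Dasgupta et al. (2018) give mistake bounds for classification with a teacher who names distinguishing features. We know of no earlier bound for exact, task-free learning when useful predicates arrive mixed with adversarial ones.

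Several tools are borrowed. Exploring until surviving hypotheses agree, and the span test in Theorem 4(a), are KWIK techniques (Li et al., 2008). Jewett et al. (2026) use disagreement to learn conditional effects over known predicates. Seeking states that satisfy new short formulas resembles width-based search (Lipovetzky & Geffner, 2012) and GLIB (Chitnis et al., 2021). Jhala and McMillan (2006) restrict predicate refinement in stages to ensure convergence.

Combination locks go back to Moore (1956). The connection between $p$-groups and subsequence counts is classical (Eilenberg, 1976). Theorem 4(b) uses the polynomial of Barrington et al. (1994), linearized as in Grolmusz (2000). Gavaldà et al. (2006) study learning over monoids with unrestricted queries, whereas a robot can only extend executable sequences. What is new here is the witness rule with Lemma 2, the tight bound, and the dichotomy.

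## 6 Conclusion

For deterministic skills with short formulas and small cones, a robot can invent an exact model without tasks, even when most proposals are adversarial. It should ask about selected successful transitions. Among the monoid classes studied here, waiting for contradictions is efficient only for $p$-groups.

The results are theoretical, and their constants grow quickly with $k$ and $t$. They assume resets and error-free classifiers for the true predicates. Stochastic skills and persistent classification errors are not covered.

# Appendices

## A Algorithm

```
WITNESS(scenes, seed list, k, t)
  record the initial states;  K ← {∅}
  loop
      extend K to a fixed point                    (Section 3.1)
      compute active rules and consistent guards   (Section 3.2)
      if no scene has a probe: return the model    (Section 3.3)
      execute one probe and record the result
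```

## B Proofs

### B.1 Exact Learning

**Proof of Lemma 1.** A candidate $A$ with $|A|<t$ has $O(m)$ triples $(A,\omega,\varphi)$. Each receives at most one witness, which causes two FM calls. Including the seed list, $A$ therefore produces $O(mL)$ extensions.

Every nonempty candidate extends a candidate with one fewer member. So there are $O((mL)^j)$ candidates of size $j$, for $j\le t$. Only those of size below $t$ cause FM calls. ∎

**Proof of Lemma 2.** Let $A$ be maximal among the candidates contained in $C$. It exists because $\emptyset\in\mathcal K$. Suppose some member of $C\setminus A$ is present in a recorded state. Then $|A|<t$.

If a member $P$ of $C\setminus A$ is present in an initial state, it is in the seed list. Then $A\cup\{P\}\in\mathcal K$, contradicting maximality.

Otherwise some experiment contains a transition $\langle s,\omega(\mathbf o),s'\rangle$ such that no member of $C\setminus A$ is present in $s$, while some $P\in C\setminus A$ is present in $s'$. Obtain $\varphi$ from $\mathrm{Upd}_{\omega,P}$ by replacing each member of $C\setminus A$ with the $\bot_a$ of the same arity. Since $C$ is a cone, $\varphi$ is a $k$-formula over $A$. It agrees with $\mathrm{Upd}_{\omega,P}$ in every state where no member of $C\setminus A$ is present. In particular, it fires on this transition.

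Hence $(A,\omega,\varphi)$ has a witness $\langle u,\omega(\mathbf o'),u'\rangle$. There are two cases.

- Some member of $C\setminus A$ is present in $u$. Then it belongs to $\mathrm{FM}(u)$.
- None is present in $u$. Then $\mathrm{Upd}_{\omega,P}$ fires on the witness, because $\varphi$ does. So $P$ is present in $u'$ and belongs to $\mathrm{FM}(u')$.

In both cases $A$ was extended within $C$, contradicting maximality. ∎

After an invention phase, let $\mathcal P^1$ be the set of true predicates present in some recorded state, and let $\mathcal P^0=\mathcal P^*\setminus\mathcal P^1$. Write $\varphi^\circ$ for $\varphi$ with each member of $\mathcal P^0$ replaced by the appropriate $\bot_a$.

**Lemma 3.** *We have $\mathcal P^1\subseteq\Lambda$, and $\mathrm{Pre}^\circ_\omega$ is a consistent guard for each $\omega$. For each true $P$ of arity $a$, the formula $\mathrm{Upd}^\circ_{\omega,P}$ occurs in an active rule for $\omega$. That rule has target $P$ if $P\in\mathcal P^1$, and target $\bot_a$ if $P\in\mathcal P^0$.*

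*Proof.* The formulas $\varphi$ and $\varphi^\circ$ agree on all recorded states. Let $C$ be the cone of $P$, and take $A$ from Lemma 2, so that $C\cap\mathcal P^1\subseteq A\subseteq C$.

For every $P'\in C$, the formula $\mathrm{Upd}^\circ_{\omega,P'}$ is over $A$ and predicts $P'$ on all recorded transitions of $\omega$. Thus $A$ is live. If $P\in\mathcal P^1$, then $P\in A\subseteq\Lambda$ and its rule is active. If $P\in\mathcal P^0$, its formula gives the empty relation on all recorded transitions of $\omega$, so it forms an active rule for $\bot_a$.

Finally, $\mathrm{Pre}^\circ_\omega$ is over $\mathcal P^1\subseteq\Lambda$ and agrees with every recorded attempt. ∎

**Proof of Theorem 1.**

*Each probe refutes a consistent guard or an active rule.* Suppose one does not. Consider an executed step before which the simulated state equals the actual values of the predicates in $\Lambda$. This holds at the first step.

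Since nothing is refuted, every consistent guard gives the observed outcome. At least one such guard exists by Lemma 3. If the step succeeds, every active rule for the skill gives the observed value of its target. The step is therefore settled, with the observed result.

All steps but the last are settled as successes. By induction they succeed, and the simulation stays accurate. The last step is then executed and is settled, which contradicts the definition of a probe.

*Counting.* Refutation is permanent. For the final family $\mathcal K$ there are $O(m|\mathcal K|)$ rules. At most $t|\mathcal K|$ predicates occur in candidates, so there are $O(m|\mathcal K|^k)$ possible guards. Lemma 1 now bounds the number of experiments by $O(m(mL)^{kt})$.

*Exactness.* At termination, we show by induction that each executable sequence has three properties:

1. its steps are settled successes;
2. its simulated final state is correct on $\mathcal P^1$;
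3. no member of $\mathcal P^0$ is present in its actual final state.

These hold for the empty sequence because initial states are recorded. Suppose they hold for $w$, and consider any next instance $\omega(\mathbf o)$. It is settled, since no probe exists. By (2) and (3), each restricted true formula has the same value in the simulated state as the unrestricted formula has in the actual state.

By Lemma 3, the common answer of the guards is that of $\mathrm{Pre}^\circ_\omega$, which is the actual outcome. Suppose this is success. For $P\in\mathcal P^1$, the common prediction is that of $\mathrm{Upd}^\circ_{\omega,P}$, which is correct. For $P\in\mathcal P^0$, this formula belongs to an active rule for some $\bot_a$. It therefore gives the empty relation, so $P$ stays absent. This completes the induction.

We have also shown that every one-step extension of an executable sequence is predicted correctly. All choices of guards and rules agree on settled steps, so the returned model is exact.

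It remains to consider $P\in\mathcal P^0\cap\Lambda$. The formula of any active rule for $P$ also forms an active rule for $\bot_a$. Hence $P$ is correctly simulated as empty. ∎

### B.2 Unseen Scenes

**Proof of Theorem 2.** Call a true predicate *relevant* if it lies in the cone of a predicate occurring in a precondition. There are at most $n=mkt$ relevant predicates, and together they determine executability.

Run WITNESS separately on $T_1=\lceil(8n/\epsilon)\ln(2n/\delta)\rceil$ scenes. Let $\Pi$ be the union of the resulting vocabularies. By Theorem 1, $\Pi$ contains every true predicate that is present in a reachable state of one of these scenes.

Suppose a relevant predicate is present in some reachable state of a random scene with probability at least $\epsilon/(8n)$. It is then missed with probability at most $\delta/(2n)$. So, with probability at least $1-\delta/2$, the scenes in which any missed relevant predicate can become present have total probability at most $\epsilon/8$. Condition on this event.

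Let $\mathcal H$ consist of the models with at most $n$ predicates from $\Pi$ and with $k$-formulas as guards and updates. Define the *error* of a model as the probability of a scene in which it is not exact. Take the true model on the relevant predicates and replace the missed ones by the $\bot_a$. This model belongs to $\mathcal H$ and has error at most $\epsilon/8$.

A model in $\mathcal H$ has at most $m(n+1)$ formulas, and $|\Pi|=O(T_1(mL)^t)$. Therefore
$$\ln|\mathcal H|=O\bigl(n\ln(|\Pi|+1)+mn\ln(n+1)\bigr)=O\!\left(m^2\log\frac{2mL}{\epsilon\delta}\right).$$

Run WITNESS separately on $T_2=\lceil(24/\epsilon)\ln(4|\mathcal H|/\delta)\rceil$ fresh scenes. In each one, exactness of a member of $\mathcal H$ can be decided by comparing its finite automaton with the learned one. Return a member that is exact in the most scenes.

By multiplicative Chernoff bounds, the model of error at most $\epsilon/8$ has empirical error above $\epsilon/4$ with probability at most $e^{-\epsilon T_2/24}$. A model of error above $\epsilon$ has empirical error at most $\epsilon/2$ with probability at most $e^{-\epsilon T_2/8}$. The union of these events has probability at most $\delta/2$. Outside it, the returned model has error at most $\epsilon$. ∎

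### B.3 Optimality

**Lemma 4.** *Consider instances indexed by $\theta\in X^h$, where $X$ is a set of $K$ reachable states. They have the same states and differ in behavior only on $h$ test skills. Test $i$ changes nothing and succeeds exactly in state $\theta_i$. Suppose that, until test $i$ first succeeds, nothing else the learner observes depends on $\theta_i$. If a learner uses at most $B$ experiments and is exact with probability at least $1/2$ on every instance, then $B\ge h(K-8)/16$.*

*Proof.* Draw $\theta$ uniformly, and let $n_i$ count the failed attempts of test $i$. An experiment contains at most one failure, so some $i$ has $\mathbb E\,n_i\le B/h$. Put $q=4B/h$. Markov's inequality gives $\Pr[n_i>q]\le1/4$.

Fix the learner's randomness and the other coordinates of $\theta$. Consider the reference run in which test $i$ always fails. The actual run follows it until test $i$ first succeeds.

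Suppose the learner is exact and $n_i\le q$. If test $i$ succeeded, then $\theta_i$ is among the first $\lfloor q\rfloor+1$ states at which the reference run tries it. If not, the output is that of the reference run, which is exact for at most one value of $\theta_i$. Hence
$$\tfrac12\le\tfrac14+\frac{q+2}{K},$$
which gives the claim. ∎

The proof counts failures. It therefore also bounds failed executions if experiments may continue after a failure.

**The kitchen.** The skill $\mathtt{Use}(x)$ requires $\mathtt{avail}(x)$ and has the updates
$$\mathtt{avail}(y)\leftarrow\mathtt{next}(x,y),\qquad \mathtt{clean}\leftarrow\mathtt{clean}\wedge\neg\mathtt{spoiled}(x).$$
Here $\mathtt{next}$ links each pair to the following pair. Initially the first pair is available and $\mathtt{clean}$ holds. $\mathtt{Serve}$ requires $\mathtt{clean}\wedge\forall y\,\neg\mathtt{avail}(y)$.

Let a state be the list of ingredients used. Only the classifiers $\mathtt{spoiled}$ and $\mathtt{clean}$ depend on the secret. For a learner denied them until $\mathtt{Serve}$ succeeds, Lemma 4 applies with $h=1$ and $K=2^n$.

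**Tracks.** The remaining instances use a *track*, which is a sequence of positions, each with its own parameterless skills. A state is the list of track skills that have succeeded. There is one flag per position and one for the end, and initially only the first is raised. A track skill requires its position's flag, lowers it, and raises the next. A state is *complete* when the end flag is raised.

**Proof of Theorem 3.** Put
$$r=\lfloor m/(8kt)\rfloor,\qquad \ell=\lfloor\log_2(L/2)\rfloor\le r,\qquad Z=[r]\times\{0,1\}^\ell.$$
The track has $kt$ blocks $(j,i)$, for $j\le k$ and $i\le t$, in lexicographic order. Each block has one position with $r$ skills followed by $\ell$ positions with two skills, so it spells an element of $Z$. A last position has the single skill `Finish`. This uses at most $3ktr+1\le m/2$ skills. The other $h\ge m/2$ skills are tests.

*Predicates.* For each $j$ and each $u=(u_1,\dots,u_i)\in Z^i$ with $1\le i\le t$, define a nullary predicate $c_{j,u}$, initially false. Only block $(j,i)$ changes it:

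- the skill for the first symbol of $u_i$ copies $c_{j,(u_1,\dots,u_{i-1})}$ into it, or makes it true if $i=1$;
- any binary choice that disagrees with $u_i$ makes it false.

Thus $c_{j,u}$ is present exactly when block $(j,i)$ has begun and all choices so far in blocks $(j,1),\dots,(j,i)$ agree with $u$.

We modify the last block, $(k,t)$, so that it cannot be tested while unfinished. The scene has two objects, and the predicates of this block are binary. The copying step conjoins $y_1=y_2$, a disagreeing choice empties the relation, and `Finish` applies $c(y_1,y_2)\leftarrow\exists z\,c(z,z)$. The condition for presence is unchanged. However, $\forall y_1\forall y_2\,c(y_1,y_2)$ holds exactly when $c$ is present and the state is complete.

*Tests.* Each test has its own secret $(u^1,\dots,u^k)\in(Z^t)^k$ and the precondition
$$c_{1,u^1}\wedge\dots\wedge c_{k-1,u^{k-1}}\wedge\forall y_1\forall y_2\,c_{k,u^k}(y_1,y_2).$$
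It succeeds in exactly the complete state that spells its secret. The true predicates are the flags and those $c_{j,u}$ for which $u$ is a prefix of the $j$-th component of some secret. All formulas are $k$-formulas because $k\ge2$, and every cone has at most $t$ members.

*The FM.* It lists the raised flag and every present $c_{j,u}$, whether or not it is a true predicate. A finished block contributes one predicate. A block in progress contributes at most $2^\ell$, and later blocks contribute none. The list has at most $1+kt+L/2\le L$ entries. Neither the list nor its classifiers depend on the secrets.

Lemma 4 applies with $h\ge m/2$ and $K=|Z|^{kt}\ge(mL/(64kt))^{kt}$. ∎

### B.4 The Dichotomy

**Proof of Theorem 4(a).** For skill sequences $w$ and $u$, let $\binom wu$ count the occurrences of $u$ as a not necessarily contiguous subsequence of $w$. The empty sequence has count 1. Over $\mathbb F_p$, define
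$$b(w)=\left(\binom wu\right)_{|u|\le|V|},\qquad \psi(w)=b(w)^{\otimes k}.$$
The dimension of $\psi$ is at most $(m+1)^{k|V|}$.

*Success is linear in $\psi$.* After an executable $w$, a flag equals its initial value plus a signed sum of skill counts. The indicators of its two values are therefore linear in $b(w)$.

For a register, write the permutation matrix of skill $\omega$ as $I+N_\omega$. We use the standard fact that a finite $p$-group of matrices over $\mathbb F_p$ is conjugate to a group of upper unitriangular matrices. It implies that any product of $|V|$ matrices $N_\omega$ is zero. Hence, for $w=\omega_1\cdots\omega_H$,
$$\prod_{i=1}^H(I+N_{\omega_i})=\sum_{|u|<|V|}\binom wu N_{u_1}\cdots N_{u_{|u|}}.$$
The indicator of each register value is an entry of this matrix, so it is also linear in $b(w)$.

The success indicator of a skill is a sum, over accepted value tuples, of products of at most $k$ such indicators. Pad shorter products with the constant coordinate of $b$. Then for each $\omega$ there is a linear form $f_\omega$ such that $f_\omega(\psi(w))$ is the success indicator of $\omega$ after every executable $w$.

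*The learner.* For each $\omega$, store vectors $\psi(w)$ at which $\omega$ has been tried, together with the outcomes. Call $(w,\omega)$ *known* if $\psi(w)$ lies in their span. The stored outcomes then determine $f_\omega(\psi(w))$. By induction on length, a sequence whose steps are all known with value 1 is executable.

While some such sequence $w$ has an unknown pair $(w,\omega)$, execute $w\omega$ and store the result. Each experiment enlarges one of the $m$ spans, so there are at most $m(m+1)^{k|V|}$ experiments. At termination, induction on length shows that $(w,\omega)$ is known for every executable $w$ and every $\omega$.

Finally, $b(w\omega)$ is determined by $b(w)$ and $\omega$. Indeed $\binom{w\omega}{u\omega}=\binom{w}{u\omega}+\binom wu$, and the other counts do not change. The result is an exact finite-state model with state $b(w)$. ∎

In the next two proofs there is a single test skill. Until it succeeds, the data are explained by the register-free domain in which it always fails. A contradiction-driven learner thus receives nothing else that depends on the secret, and Lemma 4 applies with $h=1$. Unused skills always fail.

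**Proof of Theorem 4(b).** By Cauchy's theorem, $M$ has elements of distinct prime orders $p$ and $q$. They have orbits of sizes $p$ and $q$ in $V$. Registers can therefore serve as counters modulo $p$ and modulo $q$, with arbitrary increments.

*Two polynomials.* Fix a secret $\theta\in\{0,1\}^n$, and let $D(x)$ be the Hamming distance from $x\in\{0,1\}^n$ to $\theta$. Choose $a$ with $\sqrt n<p^a\le p\sqrt n$. Over $\mathbb F_p$, put
$$F_p(x)=1-\prod_{j=0}^{a-1}\left(1-\binom{D(x)}{p^j}^{p-1}\right).$$
By Lucas's theorem, $\binom D{p^j}$ modulo $p$ is the $j$-th base-$p$ digit of $D$. So $F_p(x)=0$ if and only if $p^a$ divides $D(x)$.

Moreover, $\binom{D(x)}{p^j}$ is the elementary symmetric polynomial of degree $p^j$ in the indicators $[x_i\ne\theta_i]$. Thus $F_p$ has a multilinear representation of degree below $p^a$.

Define $F_q$ in the same way. The two prime powers are coprime and their product exceeds $n$. Hence both polynomials vanish exactly when $x=\theta$. Both have degree at most $d=\lceil\max(p,q)\sqrt n\rceil$.

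*The domain.* The track has one position for each nonempty $U\subseteq[n]$ with $|U|\le d$, in order of size. Each has an additional flag $y_U$, initially 0.

- For $U=\{i\}$ there are two skills, one of which raises $y_U$. This choice defines $x_i$.
- For $|U|\ge2$, let $i=\max U$. There are four skills, each requiring one pair of values of $y_{U\setminus\{i\}}$ and $y_{\{i\}}$. The skill for $(1,1)$ raises $y_U$.

Complete states correspond bijectively to vectors $x$, and in them $y_U=\prod_{i\in U}x_i$.

Start the two counters at the constant terms of $F_p$ and $F_q$. The skill that raises $y_U$ adds to each counter the coefficient of $\prod_{i\in U}x_i$ in the corresponding polynomial. At the end the counters hold $F_p(x)$ and $F_q(x)$. The test requires the end flag and both counters to be zero, so it succeeds exactly when $x=\theta$.

Every skill reads at most three variables. There are at most $4(n+1)^d+1=\exp(O(\sqrt n\log n))$ skills. Given $m$, we can therefore take $n=\Omega((\log m/\log\log m)^2)$. Lemma 4 with $K=2^n$ proves the claim. ∎

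**Proof of Theorem 4(c).** A finite monoid of permutations is a group, so $M$ contains a non-bijective map. Some power $e$ of this map satisfies $e^2=e$ and is not the identity. Choose $v$ with $e(v)\neq v$.

Take a track with $n=\lfloor(m-1)/2\rfloor$ positions of two skills each, and a secret $\theta\in\{0,1\}^n$. One register starts at $v$. At position $i$, choice $\theta_i$ applies the identity and the other choice applies $e$.

The register ends at $v$ if all choices agree with $\theta$, and at $e(v)$ otherwise. The test requires the end flag and the value $v$. Lemma 4 with $K=2^n$ proves the claim. ∎
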